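# The Size of the Bounded Regret in Learning the AoI-Energy Tradeoff: A Three-Quarters Law for Expensive Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a source that trades Age of Information (AoI) against energy over $C$ channels of unknown reliability, and that may send a free pilot whenever it is idle. Abd-Elmagid, Shi, Ekici and Shroff gave regret bounds for this problem that do not grow with the number of episodes. We study how small the regret can be as the price $\lambda$ of a transmission grows. The number of channels is fixed, reliabilities are bounded away from 0 and 1, and each episode has $H$ slots, starts at age one and has no active age cap. Let $\mu$ be the best reliability. Outside a set of reliability vectors of vanishing measure, every algorithm has regret at least
$$\frac{1-\mu}{(2\mu)^{3/2}}\,\sqrt\lambda\,\Big(\ln^+\frac{\min\{H,\lambda\}}{\lambda^{3/4}}-o(\ln\lambda)\Big).$$
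Uniformly random pilots multiply this bound by $C$. Again outside a set of vanishing measure, we attain the bound with its constant in two settings: one episode of any length, and up to $\exp(\lambda^{\varepsilon/8})$ episodes of length $H\le\lambda^{1-\varepsilon}$, for small fixed $\varepsilon>0$. In the second setting the total regret tends to zero when $H\le\lambda^{3/4-\varepsilon}$.

## 1 Introduction

A battery-powered sensor has to decide how stale its monitor's information may become before it pays for another transmission. Staleness is commonly measured by the AoI [2]. With known channel reliabilities, the best long-run rule is to wait until the age passes a threshold and then transmit on the best channel [1, 3]. With unknown reliabilities, both the channel and the threshold must be learned. The excess cost of doing so is the regret.

Without energy costs, only the channel has to be learned. The regret is then logarithmic in time [4], and it becomes bounded when empty slots can be used for probing [5]. The authors of [1] introduced an energy cost and observed that the resulting idle slots can carry pilots. They gave two algorithms with uniformly random pilots, whose regret bounds are independent of the number of episodes. Both bounds grow at least linearly with the transmission cost and the episode length, and no lower bound on this constant is given.

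Existing converses do not supply one. The instance-dependent bounds for Markov decision processes [6, 7] concern the coefficient of the logarithm of time, which is zero when regret is bounded. The closest study of the *size* of a bounded regret is [8], for bandits with free observations. It determines the cost of finding the best arm, up to constants and iterated logarithms, but its model has no threshold. The closest study of threshold learning is [9]. It proves an order-optimal logarithmic minimax bound for a continuous threshold under unknown delays. More recent work treats gradient methods for AoI in queues [10] and drifting channels [11].

The present problem differs from [9] in that its decisions are integers, so learning eventually ends. The intuition for when it ends is as follows. At price $\lambda$, updates are about $\sqrt\lambda$ slots apart, so the pilots sent before the first update locate $\mu$ to within $\lambda^{-1/4}$. The optimal number of updates in $H\le\lambda$ slots changes when $\mu$ moves by about $\sqrt\lambda/H$. The two precisions meet at $H=\lambda^{3/4}$.

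*Contributions.* Let $\kappa(\mu)=(1-\mu)/(2\mu)^{3/2}$ and $H=\lambda^\beta$. Under the assumptions of Section 2, as $\lambda\to\infty$, the best achievable regret for most reliability vectors is as follows.

| Episode length | Best regret | Episodes covered by the upper bound |
|---|---|---|
| $\beta<3/4$ | $o(1)$ | up to $\exp(\lambda^{c})$, with $c=c(\beta)>0$ |
| $3/4<\beta<1$ | $(\beta-\frac34+o(1))\,\kappa(\mu)\sqrt\lambda\ln\lambda$ | up to $\exp(\lambda^{c})$ |
| $\beta\ge1$ | $(\frac14+o(1))\,\kappa(\mu)\sqrt\lambda\ln\lambda$ | one |

The lower bound holds for every algorithm and every number of episodes. The optimal constant does not depend on $C$, whereas uniformly random pilots lose at least a factor $C$. The converse adapts Rissanen's argument for universal coding and prediction [12]. The main new steps are to turn a scheduler's delivery times into a code, and to show that the exact finite-horizon optimal policy is stable in $\mu$. We do not use the regret theorems of [1].

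## 2 System Model and Problem Statement

### 2.1 Network Model

We use the model of [1]. There are $K$ episodes of $H$ slots. Channel $i$ succeeds with probability $\mu_i$, independently across channels and slots. The age $A(t)$ returns to 1 after a successful transmission and otherwise grows by 1.

*Actions and observations.* In each slot the source either transmits on one channel and observes the outcome, or idles. When idle, it may send a free pilot on one channel. A pilot reveals that channel's outcome and does not affect the age.

*Cost.* The slot cost in [1] is $\alpha A(t)+(1-\alpha)P\,\mathbb 1\{\text{transmit}\}$. Dividing by $\alpha>0$ gives
$$A(t)+\lambda\,\mathbb 1\{\text{transmit}\},\qquad \lambda=(1-\alpha)P/\alpha .$$

*Assumptions.* Every episode starts at age 1. The age cap of [1] is at least $H$, so it is inactive. The vector $\boldsymbol\mu$ lies in $[a,1-a]^C$ for a known $a\in(0,1/2)$. We write $\mu=\max_i\mu_i$, and $i^*$ denotes a best channel.

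### 2.2 Problem Statement

Let $V(u)$ be the least expected cost of $u$ slots, starting from age 1, when $\boldsymbol\mu$ is known. A learning algorithm is any randomized, history-dependent rule that knows $\lambda,H,K,C,a$. Its regret is
$$R=\mathbb E[\text{total cost}]-K\,V(H).$$
Each episode contributes a nonnegative amount. The case $K=1$ is the problem without episodes posed in [1, Section 2.2]. An algorithm uses *uniform pilots* if the channel of each pilot is drawn uniformly and independently after the decision to idle.

We fix $a$, $C$ and $\varepsilon$, and let $\lambda\to\infty$. Asymptotic notation and constants $c>0$ depend only on these three parameters. A statement holds for **most** $\boldsymbol\mu$ if it fails on a set of Lebesgue measure $o(1)$. This set may depend on $\lambda,H,K$ and the algorithm, but the bound on its measure is uniform.

With $\ln^+=\max\{0,\ln\}$, define
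$$h=\min\{H,\lambda\},\quad q=\max\{1,h/\sqrt\lambda\},\quad \Lambda=\ln^+(h/\lambda^{3/4}),\quad \eta=(\ln\lambda)^{-1/4}.$$
Also let $x(\nu)=\sqrt{2\lambda/\nu}$, $x=x(\mu)$ and $\kappa=\kappa(\mu)$. Then
$$\kappa\sqrt\lambda=\frac{(1-\mu)\,x}{4\mu}.\tag{1}$$

## 3 The Case of Known Channel Statistics

Cut a horizon of $u$ slots after each successful transmission. This gives $N$ *cycles* of lengths $L_1,\dots,L_N$ with sum $u$. There are $N-1$ successes, and $L_N$ may be zero. Let $i_t$ be the channel used in slot $t$, and put
$$X=\tfrac12\sum_{j=1}^N(L_j-x)^2,\qquad W=\sum_{t:\ \text{transmit}}(1-\mu_{i_t}/\mu)\ge0 .$$

**Lemma 1.** *Every policy has expected cost $(x+\frac12)u-\lambda/\mu+\mathbb E[X+\lambda W]$.*

*Proof.* The ages sum to $\frac12\sum_jL_j^2+\frac u2$. Since $\mathbb E[N-1]=\mathbb E\sum_{t:\,\text{transmit}}\mu_{i_t}$, the expected number of transmissions is $\mathbb E[N-1]/\mu+\mathbb EW$. Finally, $X=\frac12\sum_jL_j^2-xu+N\lambda/\mu$. ∎

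Let $\varphi(u)$ be the minimum of $\mathbb E[X+\lambda W]$ over policies. The regret of an episode is then $\mathbb E[X+\lambda W]-\varphi(H)$. By backward induction, the optimal cost-to-go is nondecreasing in the age. Hence some optimal policy uses only channel $i^*$.

We split $X=Y+f_\mu(N)$, where
$$Y=\tfrac12\sum_j\Big(L_j-\frac uN\Big)^2,\qquad f_\nu(r)=\frac{(u-r\,x(\nu))^2}{2r}=\frac{u^2}{2r}+\frac{\lambda r}{\nu}-u\,x(\nu).\tag2$$
Let $n_u(\nu)$ be the smallest minimizer of $f_\nu$ over integers $r\ge1$, and let $\Phi(u)=\min_rf_\mu(r)$. Comparing consecutive values shows that $n=n_u(\nu)$ satisfies
$$n(n-1)<u^2/x(\nu)^2\le n(n+1).$$
This is the classical finite-horizon lot-sizing rule [13]. It implies
$$|u-n\,x(\nu)|\le x(\nu),\qquad \frac un\le\sqrt2\,x(\nu),\qquad \frac un\ge \frac{x(\nu)}{\sqrt2}\ \text{ if }n\ge2.\tag3$$
In particular, $\Phi(u)=O(\lambda^{3/2}/u)$.

An *outage* is a run of at least $\lambda^{1/4}$ failed transmissions. Within $O(\lambda)$ slots, an outage has probability $O(\lambda e^{-a\lambda^{1/4}})$, while $X$ and $W$ are polynomially bounded in $\lambda$. On such horizons, outages contribute $o(1)$ to the expectations below.

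The *grid policy with $r$ cycles* transmits on $i^*$ from slot $\lceil ju/r\rceil$ until it succeeds, for $j=1,\dots,r-1$. Suppose that $u\le2\lambda$, and that $r=1$ or $u/r=\Theta(\sqrt\lambda)$. Without an outage, $N=r$. Moreover, the $j$-th success is late by less than $G_j$ slots, where $G_j$ is its number of attempts, so $Y\le\sum_jG_j^2$. The grid policy therefore satisfies
$$\mathbb EY=O(r),\qquad \mathbb EX=f_\mu(r)+O(r).\tag4$$

**Lemma 2.** *(i) $\varphi(u)\ge\Phi(u)$. If $u\le2\lambda$, then $\varphi(u)\le\Phi(u)+O(1+u/\sqrt\lambda)$.*

*(ii) For $1\le u\le H$,*
$$\varphi(H)\le\mathbb 1\{u<H\}\,\varphi(H-u)+\Phi(u)+O(\sqrt\lambda+u/\sqrt\lambda).$$

*Proof.* Part (i) follows from (2)–(4) with $r=n_u(\mu)$. It also gives (ii) when $u=H\le2\lambda$.

Let $u\le2\lambda$ and $u<H$. Run this grid policy for $u$ slots, then transmit until a success, and then act optimally. The age in slot $u+1$ has mean $O(\sqrt\lambda)$, so the second part costs at most $\lambda/\mu+O(\sqrt\lambda)$. The third part costs at most $V(H-u)$, because $V$ is nondecreasing. Lemma 1 now gives (ii).

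If $u>2\lambda$, split $u$ into $O(u/\lambda)$ pieces with lengths in $[\lambda/2,2\lambda]$. Each piece has $\Phi=O(\sqrt\lambda)$, and we apply the previous cases repeatedly. ∎

For long horizons we need the stationary threshold
$$\theta_\infty(\nu)=\max\{k\in\mathbb N:\ k+\nu k(k-1)/2\le\lambda\}=x(\nu)+O(1).$$
The expression in braces is the Whittle index of [3]. Let $G$ be geometric on $\{1,2,\dots\}$ with mean $m=1/\mu$. With $\theta=\theta_\infty(\mu)$, define
$$\sigma=\frac{\mathbb E(\theta+G-x)^2}{2(\theta+m)},\qquad \psi(L)=\tfrac12(L-x)^2-\sigma L,\qquad \bar\psi(k)=\mathbb E\,\psi(k+G).$$

**Lemma 3.** *(i) For integers $k\ge0$, we have $0\le\bar\psi(k)\le\frac12(k-\theta)^2+\frac12|k-\theta|$.*

*(ii) If $H\ge\lambda$, then $\varphi(H)\ge\sigma H-O(\sqrt\lambda)$.*

*Proof.* (i) With $z=k+m$,
$$\mathbb E(k+G-x)^2/z=z-2x+(x^2+m^2-m)/z.$$
Its value at $k$ is at most its value at $k-1$ exactly when $k+\mu k(k-1)/2\le\lambda$. It is therefore minimized at $\theta$. So $\bar\psi\ge0$ on the nonnegative integers, and $\bar\psi(\theta)=0$. Write $\bar\psi(k)=\frac12(k-\theta)^2+b(k-\theta)$. The values at $\theta\pm1$ force $|b|\le\frac12$.

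(ii) The function $v(k)=\bar\psi(\max\{k,\theta\})$ is nondecreasing, and $v(0)=0$. We claim that
$$v(k)\le\mu\psi(k+1)+(1-\mu)v(k+1).$$
The function $\bar\psi$ satisfies this relation with equality, which settles $k\ge\theta$. For $k<\theta$, the same equality and $\bar\psi(k)\ge\bar\psi(k+1)\ge0$ give $\psi(k+1)\ge0$, as required.

Extend an optimal policy past slot $H$ by transmitting until a success. Within a cycle, consider the process that equals $v(k)$ after $k$ slots without success, and $\psi(L)$ once the cycle has ended with length $L$. It is a submartingale started at 0. Summing over cycles shows that the extended $X$ has mean at least $\sigma H$. The extension adds at most $m\,\mathbb EL_N+O(1)$ to this mean.

It remains to bound $\mathbb EL_N$. Dropping the last $k=\lceil\sqrt\lambda\rceil$ slots shows that $V(H)-V(H-k)\ge k(\mathbb EL_N-k)$. The left side is $O(\lambda)$ by Lemmas 1 and 2. Hence $\mathbb EL_N=O(\sqrt\lambda)$. ∎

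## 4 A Regret Lower Bound for All Learning Algorithms

**Theorem 1.** *Fix $\varepsilon>0$. In the model of Section 2, for all $H,K\ge1$, every learning algorithm satisfies*
$$R\ge\kappa(\mu)\sqrt\lambda\,(\Lambda-\varepsilon\ln\lambda)$$
*for most $\boldsymbol\mu$. If the algorithm uses uniform pilots, the same holds with $C\kappa(\mu)$ in place of $\kappa(\mu)$.*

**Remark 1.** An exceptional set is unavoidable, since a policy that is optimal for one vector has zero regret at that vector. The second statement covers both algorithms of [1], as well as variants that update their estimates in every slot.

*Proof.* Put $p=1$ in the general case and $p=1/C$ for uniform pilots. We use only the first episode. Since $R\ge0$, we may assume $\Lambda\ge\varepsilon\ln\lambda$. Then $\lambda^{1/4+\varepsilon}\le q\le\sqrt\lambda$. Define
$$t_0=\lfloor q^2/\ln\lambda\rfloor\le h,\qquad J=\lceil t_0/\sqrt\lambda\rceil=O\Big(\frac{q^2}{\sqrt\lambda\ln\lambda}\Big)=O\Big(\frac q{\ln\lambda}\Big).$$

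*Step 1: The regret controls the early cycle lengths.* Let $S$ be the first slot $t\ge h$ with a success, or $H$ if there is none. Let $N'$ be the number of nonempty cycles in slots $1,\dots,S$. Put
$$X'=\tfrac12\sum_{j\le N'}(L_j-x)^2,\qquad D=\sum_{j\le\min\{J,N'\}}(L_j-x)^2.$$
If $S<H$, the remaining slots contribute at least $\varphi(H-S)$ to the conditional mean of $X+\lambda W$. Lemma 2(ii) therefore gives
$$R\ge\mathbb E\big[X'-\Phi(S)-O(\sqrt\lambda+S/\sqrt\lambda)\big].\tag5$$
We have $\Phi(S)=O(\lambda/q)$ and $S\le\lambda+L_{N'}\le\lambda+x+\sqrt{2X'}$.

If $X'\ge\lambda$, the quantity inside (5) is at least $(1-o(1))X'\ge(1-o(1))D/2$.

If $X'<\lambda$, then $L_j\le2x$ for all $j\le N'$. Thus $S=O(\lambda)$ and $N'\ge cq$. Let $y=S/N'$. Use the decomposition (2) and the inequality
$$(L-y)^2\ge\frac{(L-x)^2}{1+\eta}-\frac{(y-x)^2}{\eta}$$
to obtain
$$X'\ge\frac D{2(1+\eta)}+\Big(1-\frac J{\eta N'}\Big)\frac{N'(y-x)^2}2.$$
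Here $J/(\eta N')=o(1)$ and $N'(y-x)^2/2\ge\Phi(S)$. Moreover, $J\Phi(S)/(\eta N')=O(\sqrt\lambda)$. Substituting both cases into (5) yields
$$\mathbb ED\le(2+o(1))R+O(\sqrt\lambda).\tag6$$

*Step 2: The cycle lengths define a code.* Fix a channel $i$ and the reliabilities of all other channels. Let $I\subset[a,1-a]$ be a closed interval of length $\lambda^{-1/4}$ on which channel $i$ is best.

Let $\xi_t=1$ in the general case. For uniform pilots, draw a pilot channel in every slot, after the action has been chosen, and let $\xi_t$ indicate that this channel is $i$. The *record* of the first $t_0$ slots consists of the algorithm's actions and observations, the $\xi_t$, and the outcome of channel $i$ whenever $\xi_t=1$. Let $\mathbb P_\mu$ be its law when $\mu_i=\mu\in I$.

Define another law $\mathbb Q$ by running the same algorithm while drawing the outcome of channel $i$ in slot $t$ with mean $\nu_t$. During the first cycle, $\nu_t$ is the midpoint of $I$. During cycle $j\ge2$, it is the point of $I$ nearest to $2\lambda/L_{j-1}^2$. The law $\mathbb Q$ does not depend on $\mu$. Writing $\mathrm{kl}$ for the Bernoulli divergence, the chain rule gives
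$$\mathrm{KL}(\mathbb P_\mu\|\mathbb Q)\le\mathbb E\sum_{t\le t_0}\big(p\,\mathbb 1\{\text{idle}\}+\mathbb 1\{\text{transmit}\}\big)\,\mathrm{kl}(\mu,\nu_t).\tag7$$

Call a slot *regular* if it is idle, has age at most $x$, and lies in one of the cycles $2,\dots,J$. Since $x(\cdot)$ is monotone, $|x(\nu_t)-x|\le|L_{j-1}-x|$ during cycle $j$. On $I$ we have $|x'(\cdot)|=(1+o(1))x/(2\mu)$. Hence
$$\mathrm{kl}(\mu,\nu_t)\le(1+o(1))\frac{(\nu_t-\mu)^2}{2\mu(1-\mu)}\le(1+o(1))\frac{2\mu\,(L_{j-1}-x)^2}{(1-\mu)\,x^2}.$$
A cycle has at most $x$ regular slots. By (1), the regular slots contribute at most $(p+o(1))\,\mathbb ED/(2\kappa\sqrt\lambda)$ to (7).

Each other slot contributes $O(|I|^2)=O(\lambda^{-1/2})$. To count these slots, let $D_1=\sum_{j\le\min\{J,N'\}}|L_j-x|$. Up to time $t_0$ there are:

- at most $x$ slots of age at most $x$ in the first cycle;
- at most $D_1+J$ slots of age above $x$ in the first $J$ cycles;
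- in expectation, at most $J/a$ transmissions in the first $J$ cycles;
- at most $D_1$ slots after cycle $J$, because $Jx\ge t_0$.

Since $D_1\le J\ln\lambda+D/\ln\lambda$, the expected count is $O(\sqrt\lambda+\mathbb ED/\ln\lambda)$. Together with (6), this gives
$$\mathrm{KL}(\mathbb P_\mu\|\mathbb Q)\le(p+o(1))\frac R{\kappa\sqrt\lambda}+O(1).\tag8$$

*Step 3: One code cannot fit most parameters.* This step is Rissanen's counting argument [12]. Let $\bar\mu$ be the number of slots $t\le t_0$ in which $\xi_t=1$ and channel $i$ succeeds, divided by $pt_0$. Put
$$w=\ln\lambda/\sqrt{t_0},\qquad \mathcal E_\mu=\{|\bar\mu-\mu|\le w\}.$$
Chebyshev's inequality gives $\mathbb P_\mu(\mathcal E_\mu)=1-o(1)$. On the other hand, $\int_I\mathbb Q(\mathcal E_\mu)\,d\mu\le2w$. So outside a fraction $1/\ln\lambda$ of $I$,
$$\mathbb Q(\mathcal E_\mu)\le2w\lambda^{1/4}\ln\lambda=O\big(e^{-\Lambda}(\ln\lambda)^{5/2}\big).$$
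For these $\mu$, the data processing inequality gives
$$\mathrm{KL}(\mathbb P_\mu\|\mathbb Q)\ge\mathbb P_\mu(\mathcal E_\mu)\ln\frac1{\mathbb Q(\mathcal E_\mu)}-\ln2\ge\Lambda-o(\ln\lambda).$$
By (8), $R\ge p^{-1}\kappa\sqrt\lambda\,(\Lambda-o(\ln\lambda))$.

Finally, tile the range on which channel $i$ is best with such intervals, discarding one shorter piece. Integrate over the other reliabilities and sum over $i$. The exceptional set has measure at most $C(1/\ln\lambda+\lambda^{-1/4})$. ∎

## 5 Asymptotically Optimal Learning Algorithms

Both of our algorithms send a pilot in every idle slot and estimate from pilots alone. Nearly all pilots go to the channel that appears best.

Let $\ell=\lfloor\sqrt\lambda/2\rfloor$. *Epoch* $k$ consists of the pilots numbered $\ell(k-1)^2+1,\dots,\ell k^2$, counted across episodes. It begins with $\lfloor\ell/(2C)\rfloor$ *survey* pilots on each channel. Let $\hat\imath_k$ be a channel with the most successful survey pilots so far. The rest of the epoch's pilots go to $\hat\imath_k$. Let $\nu_k$ be the mean outcome of the non-survey pilots in epochs $\lfloor\sqrt k\rfloor,\dots,k$, clipped to $[a,1-a]$.

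We may draw all pilot outcomes in advance, independently of the transmission outcomes. The estimates $(\hat\imath_k,\nu_k)$ are then defined for every $k$. Put $e_k=|\nu_k-\mu|$.

The *breakpoints* are $a$, $1-a$, and the jump points between them of $\theta_\infty(\cdot)$ if $H\ge\lambda$, or of $n_H(\cdot)$ if $H<\lambda$. There are $O(q)$ of them. Call $\boldsymbol\mu$ *typical* if $\mu$ exceeds every other reliability by at least $\lambda^{-1/8}$ and is at distance at least $\eta/q$ from every breakpoint. The atypical vectors have measure $O(\eta)$.

**Lemma 4.** *For typical $\boldsymbol\mu$, with $b_k=\exp(-c\sqrt k\,\lambda^{1/4})$,*
$$\mathbb P(\hat\imath_k\ne i^*)\le b_k,\qquad \mathbb Ee_k^2\le\frac{\mu(1-\mu)}{\ell(k^2-\frac32k+1)}+b_k,\qquad \mathbb P(e_k\ge z)\le2e^{-\ell k^2z^2}+b_k.$$

*Proof.* Hoeffding's inequality gives $\mathbb P(\hat\imath_j\neq i^*)\le Ce^{-cj\lambda^{1/4}}$. So, with probability at least $1-b_k$, we have $\hat\imath_j=i^*$ for all $j\ge\lfloor\sqrt k\rfloor$. On this event, $\nu_k$ is the clipped mean of a fixed set of independent Bernoulli$(\mu)$ variables. Their number is at least
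$$\ell k^2-\ell(\lfloor\sqrt k\rfloor-1)^2-\ell k/2\ \ge\ \ell(k^2-\tfrac32k+1)\ \ge\ \ell k^2/2.$$
The variance formula and Hoeffding's inequality complete the proof. ∎

### 5.1 An Optimal Learning Algorithm for One Episode

Let $H\ge\lambda^{2/3}$, and define
$$(\theta(\nu),\,t_1)=\begin{cases}\big(\theta_\infty(\nu),\ \lceil H-\lambda/2\rceil\big),&H\ge\lambda,\\ \big(\lfloor H/n_H(\nu)\rfloor,\ \lceil\eta H\rceil\big),&H<\lambda.\end{cases}$$
In both cases, $\theta(\nu)=x(\nu)+O(\sqrt\lambda/q)$.

> **Algorithm 1.**
>
> *Phase 1.* In cycle $j$, idle for $\ell$ slots and read the estimate $(\hat\imath_k,\nu_k)$ of the last completed epoch. Keep idling until the cycle has had $\theta_j=\theta(\nu_k)$ idle slots. Then transmit on $\hat\imath_k$ until a success. The phase ends at the first success in a slot $S\ge t_1$. Let $J$ be its number of cycles.
>
> *Phase 2.* Let $(\hat\imath,\hat\nu)$ be the estimate of epoch $\lfloor\sqrt{\min\{t_1,\lambda\}/(2\ell)}\rfloor$. On the remaining $M=H-S$ slots, run the grid policy on channel $\hat\imath$. Use $r=n_M(\hat\nu)$ cycles if $H\ge\lambda$, and $r=n_H(\hat\nu)-J$ cycles otherwise. If the estimate is unavailable, idle.

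**Theorem 2.** *In the model of Section 2 with $K=1$, for every $H$ there is a learning algorithm such that, for most $\boldsymbol\mu$,*
$$R\le\kappa(\mu)\sqrt\lambda\,\big(\Lambda+O((\ln\lambda)^{3/4})\big).\tag9$$
*For $H\ge\lambda^{2/3}$, Algorithm 1 satisfies (9) at every typical $\boldsymbol\mu$.*

**Remark 2.** For $H\ge\lambda$, neither the bound nor the typical set depends on $H$. For the problem without episodes, the optimal horizon-independent constant is therefore $(\frac14+o(1))\kappa(\mu)\sqrt\lambda\ln\lambda$ for most $\boldsymbol\mu$.

Write $\theta=\theta(\mu)$ and $d(\nu)=(\theta(\nu)-\theta)^2+|\theta(\nu)-\theta|$.

**Lemma 5.** *For typical $\boldsymbol\mu$, Phase 1 satisfies*
$$\mathbb E\sum_{j\le J}\big[(\theta_j-\theta)^2+|\theta_j-\theta|\big]\le2\kappa\sqrt\lambda\,\Lambda+O(\sqrt\lambda/\eta^2).$$
*The expected number of its cycles that use a channel other than $i^*$ is $o(1/\lambda)$.*

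*Proof.* Estimate $k$ is current for $(2k+1)\ell$ pilots, and a cycle that reads it contains $\theta(\nu_k)$ pilots. At most $1+(2k+1)\ell/\theta(\nu_k)=O(k)$ cycles therefore read it. The second claim follows by summing $O(k)\,b_k$. The sum in the first claim is at most
$$\sum_kd(\nu_k)+\sum_k(2k+1)\ell\,\frac{d(\nu_k)}{\theta(\nu_k)}.\tag{10}$$

Let $e=|\nu-\mu|$. By typicality, $d(\nu)=0$ when $e<\eta/q$. In general,
$$|\theta(\nu)-\theta|+1\le\frac x{2\mu}\big(e+O(e^2+1/q)\big),\qquad \frac1{\theta(\nu)}=\frac{1+O(e+1/q)}x.$$
It follows that $d(\nu)=O(\lambda e^2/\eta^2)$. By Lemma 4, the first sum in (10) has mean $O(\sqrt\lambda/\eta^2)$. It also follows that
$$\frac{d(\nu)}{\theta(\nu)}\le\frac x{4\mu^2}\Big[e^2+O\Big(e^3+\frac e{\eta q}\Big)\Big]\mathbb 1\{e\ge\eta/q\}.$$

Put $k_0=q/(\eta\sqrt\ell)$. For $s=1,2,3$, integrating the tail bound of Lemma 4 gives
$$\mathbb E[e_k^s;\,e_k\ge\eta/q]=O\big((\ell k^2)^{-s/2}\exp(-k^2/(2k_0^2))+b_k\big).$$
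Multiply by $(2k+1)\ell$ and sum over $k$. The contributions are as follows.

- The squares with $k\le k_0$ give at most $2\mu(1-\mu)\ln^+k_0+O(1)$, by the second bound of Lemma 4.
- The squares with $k>k_0$, the cubes and the $b_k$ give $O(1)$.
- The terms $e_k/(\eta q)$ give $O(\sqrt\ell\,k_0/(\eta q))=O(\eta^{-2})$.

Since $\ln^+k_0\le\Lambda+O(\eta^{-2})$, the claim follows from (1). ∎

*Proof of Theorem 2.* The case $H<\lambda^{2/3}$ follows from Theorem 3(i) below with $\varepsilon=1/12$. The proof of that part does not use the present theorem. So let $H\ge\lambda^{2/3}$ and let $\boldsymbol\mu$ be typical.

Without an outage in the first $\min\{t_1,\lambda\}$ slots, at least half of them are idle, so $\hat\nu$ is available. Lemma 4 gives
$$\mathbb E(\hat\nu-\mu)^2=O(1/\min\{t_1,\lambda\}).\tag{11}$$
Phase 2 has at most $\lambda$ slots. Its expected contribution is therefore $o(1)$ on the event that $\hat\imath\ne i^*$ or that an outage occurs in the first or last $\lambda$ slots of the episode. By Lemma 5, the Phase 1 cycles on a wrong channel also contribute $o(1)$.

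*Case $H\ge\lambda$.* Let Phase 1 run past slot $H$ if necessary. This requires an outage and lowers $X$ by $O(\lambda)$ at most, so it lowers $\mathbb EX$ by $o(1)$ at most. We have $\mathbb ES\le t_1+O(\sqrt\lambda)\le H$. By Lemmas 3(i) and 5, Phase 1 contributes
$$\sigma\,\mathbb ES+\mathbb E\sum_{j\le J}\psi(L_j)\le\sigma H+\kappa\sqrt\lambda\,\Lambda+O(\sqrt\lambda/\eta^2).$$
In Phase 2, $M=\Theta(\lambda)$ and $r=\Theta(\sqrt\lambda)$. By (3) and (4), its conditional contribution is at most
$$\frac{(M-r\,x(\hat\nu))^2}r+r\,(x(\hat\nu)-x)^2+O(r)=O\big(\sqrt\lambda+\lambda^{3/2}(\hat\nu-\mu)^2\big).$$
This has mean $O(\sqrt\lambda)$ by (11). Subtracting the bound of Lemma 3(ii) proves (9).

*Case $H<\lambda$.* Put $n=n_H(\mu)$, $\hat n=n_H(\hat\nu)$, $\hat y=H/\hat n$ and $e=|\hat\nu-\mu|$. By (3) and typicality,
$$|\hat n-n|=O(qe/\eta),\qquad|\hat y-\theta|\le1+O(\sqrt\lambda\,e/\eta).$$
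Deterministically, $J=O(\eta q)$, so $r=\Theta(q)$. Without an outage, $M/r=\Theta(\sqrt\lambda)$ and $N=\hat n$. Lemma 2(i) gives
$$R\le\mathbb EY+\mathbb E[f_\mu(\hat n)-f_\mu(n)]+o(1).$$
Since $\hat n$ minimizes $f_{\hat\nu}$, equation (2) gives
$$f_\mu(\hat n)-f_\mu(n)\le\lambda\,|\hat n-n|\,|1/\mu-1/\hat\nu|.$$
By (11), this has mean $O(\sqrt\lambda/\eta^2)$.

Let $Y_2$ be the value of $Y$ for Phase 2 alone. It has mean $O(q)$ by (4). Since $M-r\hat y=-\sum_{j\le J}(L_j-\hat y)$, the Cauchy–Schwarz inequality gives
$$2Y=\sum_{j\le J}(L_j-\hat y)^2+\frac{(M-r\hat y)^2}r+2Y_2\le(1+O(\eta))\sum_{j\le J}(L_j-\hat y)^2+2Y_2.$$
Write $L_j=\theta_j+G_j$. The last sum is at most
$$(1+\eta)\sum_{j\le J}(\theta_j-\theta)^2+O(1/\eta)\sum_{j\le J}\big(G_j^2+\lambda e^2/\eta^2\big).$$
By (11), the second term has mean $O(\sqrt\lambda/\eta^3)$. Lemma 5 then yields
$$R\le(1+O(\eta))\,\kappa\sqrt\lambda\,\Lambda+O(\sqrt\lambda/\eta^3),$$
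which is (9). ∎

### 5.2 An Optimal Learning Algorithm for Many Episodes

Algorithm 1 may lose a constant in every cycle. This is too much for a vanishing regret or for many episodes, so we now plan exactly, as Algorithm 2 of [1] does. Let $\pi_\nu$ be the deterministic optimal $H$-slot policy for one channel of reliability $\nu$. It is computed by backward induction, with ties resolved in favor of idling.

> **Algorithm 2.** In each episode, idle for $\min\{\ell,H\}$ slots. If slots remain, read the latest estimate $(\hat\imath_k,\nu_k)$ and follow $\pi_{\nu_k}$ on channel $\hat\imath_k$. If $H>\lambda^{3/4-\varepsilon}$, use Algorithm 1 in the first episode instead.

**Theorem 3.** *Fix $0<\varepsilon\le1/12$. In the model of Section 2, let $H\le\lambda^{1-\varepsilon}$ and $K\le\exp(\lambda^{\varepsilon/8})$. For most $\boldsymbol\mu$, Algorithm 2 has the following properties.*

*(i) If $H\le\lambda^{3/4-\varepsilon}$, then $R=o(1)$.*

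*(ii) Otherwise, $R$ satisfies (9), and episodes $2,\dots,K$ together contribute $o(1)$.*

**Remark 3.** Within this range of $K$, Theorems 1 and 3 give an abrupt transition for most $\boldsymbol\mu$. The optimal regret tends to zero for $H\le\lambda^{3/4-\varepsilon}$, and it is $\Omega(\sqrt\lambda\ln\lambda)$ for $H\ge\lambda^{3/4+\varepsilon}$.

For the proof, note that $q\le\lambda^{1/2-\varepsilon}$. Put $\gamma=\varepsilon/4$ and $B=\lceil q\lambda^\gamma\rceil$. We write $\tau$ for any quantity bounded by $\exp(-c\lambda^\gamma)$. It absorbs factors that are polynomial in $\lambda$ and $K$. Call $\nu\in[a,1-a]$ *interior* if it is at distance at least $\eta/(2q)$ from every breakpoint.

**Lemma 6.** *Let $\nu$ be interior and $n=n_H(\nu)$. Run $\pi_\nu$ on a channel of reliability $\mu\in[a,1-a]$, where $|\mu-\nu|\le1/B$.*

*(i) The policy idles in the first $\min\{\ell,H\}$ slots.*

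*(ii) With probability at least $1-\tau$, it makes at most $B$ transmissions and has $N=n$.*

*(iii) Put $F(\nu,\mu)=\mathbb E_\mu[Y+f_\mu(N)-f_\mu(n)]$. There is a number $s(\nu)$, independent of $\mu$, with $0\le s(\nu)=O(q)$ and*
$$F(\nu,\mu)=F(\nu,\nu)+(\nu-\mu)s(\nu)+O\big(qB(\nu-\mu)^2+\tau\big).$$

*Proof.* The integer $n$ also minimizes $f_{\nu'}$ for $\nu'=\nu\pm\eta/(2q)$. By (2), it follows that
$$f_\nu(r)-f_\nu(n)\ge\Gamma:=\eta\lambda/(2q)\qquad(r\ne n).$$
Let $Z=Y+f_\nu(N)-f_\nu(n)\ge0$. Lemma 2(i) gives $\mathbb E_\nu Z=O(q)=o(\Gamma)$.

(i) Otherwise, with probability at least $\nu$, we have $L_1\le\ell$ and $N\ge2$. If $N\neq n$, then $Z\ge\Gamma$. If $N=n$, then $H/n\ge\sqrt\lambda$ by (3), so $Z\ge\lambda/8$. This contradicts $\mathbb E_\nu Z=O(q)$.

(ii) Let $Z_t$ be the conditional mean of $Z$ under $\nu$, given the first $t$ slots. By the conditional form of Lemma 1, $\pi_\nu$ minimizes this mean after every history.

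Suppose that $\pi_\nu$ transmits in slot $t$, during cycle $j$. Let $Z^{\rm f}$ and $Z^{\rm s}$ be the values of $Z_t$ after a failure and after a success, and put $g_t=Z^{\rm f}-Z^{\rm s}$. Then $\nu g_t=Z^{\rm f}-Z_{t-1}$. This is nonnegative, because idling would also give $Z^{\rm f}$. In idle slots, put $g_t=0$.

We bound $g_t$ by a delay argument. The policy never transmits in slot $H$. It also never transmits at age 1, since that saves at most $H<\lambda$. After a failure in slot $t$, the following policy is therefore available. Replay $\pi_\nu$ from its state in slot $t$, one slot late, until the first success. Then skip the idle slot that opens the next cycle, and continue the replay on time.

If $j<N$, this changes $(L_j,L_{j+1})$ into $(L_j+1,L_{j+1}-1)$. It leaves $N$ unchanged and adds $L_j-L_{j+1}+1$ to $Y$. If $j=N$, it changes nothing. Hence
$$\nu g_t\le\mathbb E_\nu\big[(|L_j-L_{j+1}|+1)\mathbb 1\{j<N\}\ \big|\ \text{first }t-1\text{ slots}\big]\le1+2\sqrt{Z_{t-1}},\tag{12}$$
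where we used $(L_j-L_{j+1})^2\le4Y\le4Z$.

Thus $\sqrt{1+Z_t}$ is a supermartingale that moves only at transmissions, by at most $3/a$ each time. By Azuma's maximal inequality, $Z_t$ reaches $\Gamma$ within the first $B$ transmissions with probability at most $e^{-c\Gamma/B}\le\tau$.

Suppose that it does not. If the episode has at most $B$ transmissions, then $Z<\Gamma$, so $N=n$. If it has more, the first $B$ contain fewer than $n$ successes, since $n$ successes would make $N>n$ certain. As $n=O(q)=o(B)$, this has probability at most $e^{-cB}\le\tau$. This proves (ii) under $\nu$.

The event in (ii) is determined by the first $B$ transmission outcomes. Their likelihood ratio between $\mu$ and $\nu$ is
$$1+O(B|\mu-\nu|),\tag{13}$$
so (ii) also holds under $\mu$.

(iii) Define $s(\nu)=\mathbb E_\nu\sum_tg_t$, and let $G_j$ be the number of transmissions in cycle $j$. Each $G_j$ is conditionally dominated by a geometric variable, and $\sum_j(L_j-L_{j+1})^2\le8Y$. By (12) and (ii),
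$$\nu\,s(\nu)\le\mathbb E_\nu\sum_{j<N}G_j\big(|L_j-L_{j+1}|+1\big)=O(\mathbb E_\nu N+\mathbb E_\nu Y)=O(q).$$
Under $\mu$, the conditional drift of $Z_t$ is $(\nu-\mu)g_t$. Therefore
$$\mathbb E_\mu Z=F(\nu,\nu)+(\nu-\mu)\,\mathbb E_\mu\sum_tg_t .$$
By (ii) and (13), the last expectation is $s(\nu)+O(qB|\mu-\nu|+\tau)$. By (ii), $F(\nu,\mu)=\mathbb E_\mu Z+O(\tau)$. ∎

Let $\Delta(\mu,\nu)\ge0$ be the regret of one episode of $\pi_\nu$ on a channel of reliability $\mu$. Let $\mathcal T$ be the set of points of $[a,1-a]$ at distance at least $\eta/q$ from every breakpoint.

**Lemma 7.** *If $0<\delta\le1/(4B)$, then*
$$\int_{\mathcal T}\ \sup_{|\nu-\mu|\le\delta}\Delta(\mu,\nu)\,d\mu=O(qB\delta^2+\tau).$$

*Proof.* Let $\nu,\nu'$ be interior points with $|\nu-\nu'|\le1/B$. They have the same $n$, so $\Delta(\nu',\nu)=F(\nu,\nu')-F(\nu',\nu')$. Lemma 6(iii) gives
$$0\le\Delta(\nu',\nu)+\Delta(\nu,\nu')=(\nu-\nu')\big(s(\nu)-s(\nu')\big)+O\big(qB(\nu-\nu')^2+\tau\big).\tag{14}$$
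Let $\mu\in\mathcal T$ and $|\nu-\mu|\le\delta$. All points within $2\delta$ of $\mu$ are interior. Taking $\nu'=\mu\pm2\delta$ in (14) gives
$$s(\mu-2\delta)-O(qB\delta+\tau/\delta)\le s(\nu)\le s(\mu+2\delta)+O(qB\delta+\tau/\delta).$$
This holds in particular at $\nu=\mu$. Taking $\nu'=\mu$ in (14) now gives
$$\Delta(\mu,\nu)\le\delta\big[s(\mu+2\delta)-s(\mu-2\delta)\big]+O(qB\delta^2+\tau).$$
The set $\mathcal T$ consists of $O(q)$ intervals. On each, the integral of the bracket telescopes to at most $4\delta\sup s=O(q\delta)$. Since $q\le B$, the claim follows. ∎

*Proof of Theorem 3.* Let $\boldsymbol\mu$ be typical. If $H\le\ell$, the algorithm is optimal by Lemma 6(i). So assume $H>\ell$.

In case (i), put $T_j=j\ell$ for $j\ge1$. In case (ii), put $T_j=(j-1)H/2$ for $j\ge2$. In both cases, $T_j\ge c\,j\,q^2\lambda^\varepsilon$. Let $\delta_j=2\lambda^{\gamma/2}/\sqrt{T_j}$. Then $B\delta_j=O(\lambda^{-\varepsilon/8})$.

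We claim that, with probability at least $1-\tau$, every such episode $j$ reads the channel $i^*$ and an estimate within $\delta_j$ of $\mu$. By Lemma 4, with probability at least $1-\tau$,
$$\hat\imath_k=i^*\quad\text{and}\quad e_k\le\lambda^{\gamma/2}/(k\sqrt\ell)\qquad\text{for all }k\le KH.$$
After $T\ge\ell$ pilots, the last completed epoch has $\ell k^2\ge T/4$. It thus suffices that $T_j$ pilots precede the reading in episode $j$.

This always holds in case (i). In case (ii), the first episode has at least $H/2$ pilots unless it contains an outage. A later episode with an accurate estimate has at least $H-B\ge H/2$ pilots, except with probability $\tau$, by Lemma 6(ii). Induction and a union bound prove the claim.

By Lemma 6(i), an episode with an accurate estimate $\nu$ executes exactly $\pi_\nu$. The regret of the episodes under consideration is therefore at most
$$\sum_j\ \sup_{|\nu-\mu|\le\delta_j}\Delta(\mu,\nu)+\tau.$$
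By Lemma 7, the integral of this bound over $\mu\in\mathcal T$ is
$$O\big(\lambda^{2\gamma-\varepsilon}(1+\ln K)\big)=O(\lambda^{-3\varepsilon/8}).$$
Under Lebesgue measure on the cube, $\max_i\mu_i$ has bounded density. Markov's inequality then shows that the bound is $o(1)$ for most $\boldsymbol\mu$. In case (ii), Theorem 2 accounts for the first episode. ∎

## 6 Conclusion

For expensive energy and most reliability vectors, we found the leading term of the optimal regret in the model of [1], within the stated ranges of $H$ and $K$. Learning is asymptotically free when the episode length has exponent below $3/4$. Above that exponent, its cost is of order $\sqrt\lambda\ln\lambda$, with an explicit constant.

This cost comes from learning when to transmit. Pilots should therefore be concentrated on the best channel, and spreading them uniformly multiplies the leading term by at least $C$.

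The lower bound holds for all $H$ and $K$. We have not proved matching upper bounds for several episodes longer than $\lambda^{1-\varepsilon}$, or for more than $\exp(\lambda^{\varepsilon/8})$ episodes. The finer behavior near $H=\lambda^{3/4}$ and the extension to nonlinear age costs also remain open.
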